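# A Short Solution of the Average-Cost Optimality Equation for a Pest-Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a simple symmetrical immigration-emigration process that is controlled by total catastrophes at a bounded rate, with costs linear in the population size and in the catastrophe rate. Kyriakidis proved that a control-limit policy, specified by the positive root of a quartic, is average-cost optimal among stationary policies. We give a short, self-contained proof. The optimality equation is solved at the prices of control for which two consecutive control limits tie, and linear interpolation solves it at every other price. The argument also covers history-dependent policies, and it adapts to unequal immigration and emigration rates.

## 1. Introduction

A standard way to solve a Markov decision problem under the long-run average-cost criterion is to exhibit a solution of its optimality equation (see Puterman [1]). When the state space is denumerable and the solution is unbounded, a further argument is needed to show that the resulting policy is optimal. Bather [2] gave sufficient conditions for this in continuous time. Kyriakidis and Abakuks [3] applied them to a pest population controlled through catastrophes.

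In such problems one expects a control-limit policy to be optimal, that is, a policy which acts exactly when the population is at or above a critical size. For the immigration-emigration process we know of two proofs, both due to Kyriakidis. The first [4] allows general rates and costs. It obtains the form of the optimal policy by successive approximations, passing through the finite-horizon and discounted problems. The second [5] treats equal rates and linear costs, and identifies the critical size. It computes the equilibrium distribution and average cost of every control-limit policy and minimizes that cost. It then finds the relative values of the minimizer, reduces the required inequalities to the sign of a quartic, and applies Bather's theory.

Here we prove the main result of [5, Proposition 4.2], including its description of the critical size, by reversing the order of the argument. We first fix a state at which acting and waiting are to be equally good, and then find the price of control for which this happens. This requires solving one linear equation, whose solution gives the necessary inequalities at sight. Between two consecutive such prices we interpolate. No equilibrium distribution is computed and no preliminary minimization is carried out. A one-line second-moment bound replaces Bather's theory, and the only result we use without proof is Dynkin's formula.

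Several of the underlying ideas are known. The cubic and linear-plus-geometric forms of the relative values appear in [5]. Proofs of control-limit optimality by varying a cost parameter were given by Federgruen and So [6] for queues and by Kyriakidis [7, 8] for pest control through a predator. The price at which two actions tie is the idea behind Whittle's index [9]. Niño-Mora [10] and Ayesta, Gupta, and Verloop [11] compute such prices from the long-run performance of consecutive threshold policies. Our contribution is to construct the solutions at these prices directly for the present model, and to deduce the whole theorem from them.

Section 2 describes the model. Section 3 solves the optimality equation at the break-even prices, and Section 4 completes the proof. Section 5 gives a numerical illustration. Section 6, which is not needed for the main result, treats unequal rates, and Section 7 concludes.

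## 2. The Model

Let $X_t\in\{0,1,2,\dots\}$ be the number of pests at time $t$, with $X_0$ fixed and arbitrary. The population increases by one at rate $\nu>0$ and, when positive, decreases by one at the same rate. The controller chooses the rate $u\in[0,1]$ of catastrophes, which send the population to $0$. Cost accrues in state $i$ at rate $i+ku$, where $k>0$ is the price of control.

A *policy* specifies the catastrophe rate as a predictable process $U_t\in[0,1]$. It is *stationary* if $U_t$ is a fixed function of the current state. For $x\ge1$, the *control-limit policy* $P_x$ uses $u=1$ in the states $i\ge x$ and $u=0$ elsewhere. The expected cost up to time $t$ is
$$V_t=E\int_0^t(X_s+kU_s)\,ds,$$
and we seek to minimize the long-run value of $V_t/t$.

We extend each function $\phi$ on the state space by $\phi(-1)=\phi(0)$, and write $\Delta^2\phi(i)=\phi(i+1)-2\phi(i)+\phi(i-1)$. The generator under action $u$ is then
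$$L_u\phi(i)=\nu\Delta^2\phi(i)+u\,[\phi(0)-\phi(i)],\qquad i\ge0 .$$
The jump rates are bounded, and $X_t-X_0$ is at most the Poisson number of immigrations. Hence Dynkin's formula
$$E\phi(X_t)=\phi(X_0)+E\int_0^tL_{U_s}\phi(X_s)\,ds\tag{2.1}$$
holds for every policy and every $\phi$ of polynomial growth.

The optimality equation is $g=\min_{0\le u\le1}\{i+ku+L_uh(i)\}$, $i\ge0$, normalized by $h(0)=0$. In terms of $f=h-k$ and $f^+=\max(f,0)$, it reads
$$g=i+\nu\Delta^2f(i)-f(i)^+\quad(i\ge0),\qquad f(0)=-k.\tag{2.2}$$

Let $\rho=(2\nu+1-\sqrt{4\nu+1})/(2\nu)$, the root in $(0,1)$ of $\nu(1-\rho)^2=\rho$. Put
$$b=\frac1{1-\rho},\qquad a=b-1>0,\qquad\text{so that}\qquad \nu=\rho b^2=ab .$$
The critical size in [5] is defined through the polynomial
$$A(x)=(1-\rho)^3x^4+4(1-\rho)^2x^3+(\rho-1)(\rho^2-2\rho-5)x^2+2(1-\rho)(2\rho+1-6k\rho)x-12k\rho .$$

## 3. The Break-Even Prices and the Critical Size

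Fix an integer $x\ge0$. We look for a solution of (2.2) that vanishes at $x$, leaving the price free. For a constant $\gamma$, let
$$p(i)=\frac{i(i+1)(3\gamma+1-i)}{6\nu},\qquad q(i)=i-\gamma+(\gamma-x)\rho^{\,i-x}.$$
Then $p(-1)=p(0)=q(x)=0$, and
$$p(i+1)-p(i)=\frac{(i+1)(2\gamma-i)}{2\nu},\qquad q(i+1)-q(i)=1-\frac{\gamma-x}{b}\,\rho^{\,i-x}.\tag{3.1}$$
Differencing the first formula, and using $\nu\Delta^2\rho^i=\rho^i$ for $q$, we get
$$i+\nu\Delta^2p(i)=\gamma,\qquad i+\nu\Delta^2q(i)-q(i)=\gamma.\tag{3.2}$$

We choose $\gamma$ so that the two increments in (3.1) agree at $i=x$. After multiplication by $2\nu=2ab$, this condition becomes $(x+b)(2\gamma-x)=a(x+2b)$. Thus $\gamma=\gamma_x$, where
$$\gamma_x=\frac x2+\frac{a(x+2b)}{2(x+b)},\qquad\text{and so}\qquad \frac x2<\gamma_x\le\frac x2+a.\tag{3.3}$$
With this choice, define the *break-even price* $\kappa(x)=p(x)$ and the function
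$$f_x(i)=\begin{cases}p(i)-p(x),&-1\le i\le x+1,\\ q(i),&i\ge x.\end{cases}\tag{3.4}$$
The two lines agree at $x$ and at $x+1$.

**Lemma 3.1.** *The function $f_x$ is increasing on $\{0,1,\dots\}$, vanishes at $x$, and satisfies $f_x(i)=i+O(1)$ as $i\to\infty$. It solves (2.2) with $g=\gamma_x$ and $k=\kappa(x)$.*

*Proof.* The first increment in (3.1) is positive for $0\le i\le x$, because $2\gamma_x>x$. The second is positive for $i\ge x$, because $\gamma_x-x\le a<b$. So $f_x$ is increasing. From (3.4), $f_x(x)=0$, $f_x(0)=-\kappa(x)$ and $f_x(i)=i+O(1)$.

For $i\le x$ we have $f_x(i)^+=0$, and the first line of (3.4) applies at $i-1,i,i+1$. For $i>x$ we have $f_x(i)^+=f_x(i)$, and the second line applies at these three points. In each case (2.2) is the corresponding equation in (3.2). $\square$

By (3.3),
$$2(x+b)(3\gamma_x+1-x)=(x+2)(x+b)+3a(x+2b)=x^2+(4b-1)x+6b^2-4b.$$
Therefore
$$\kappa(x)=\frac{x}{x+b}\cdot\frac{(x+1)\,[x^2+(4b-1)x+6b^2-4b]}{12\nu}.\tag{3.5}$$
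We use this formula to define $\kappa(x)$ for all real $x\ge0$.

**Proposition 3.2.** *The polynomial $A$ has a unique positive root $r$, and the integer $x^*=\lfloor r\rfloor+1$ satisfies*
$$\kappa(x^*-1)\le k<\kappa(x^*).\tag{3.6}$$

*Proof.* Substituting $\rho=1-1/b$ and $\rho b^2=\nu$ in $A$ gives
$$b^3A(x)=x^4+4bx^3+(6b^2-1)x^2+(6b^2-4b)x-12\nu k(x+b)=12\nu(x+b)\,[\kappa(x)-k].$$
Since $b>1$, both factors in (3.5) are nonnegative and strictly increasing. So $\kappa$ increases strictly and continuously from $0$ to $\infty$. The only positive root of $A$ is therefore $r=\kappa^{-1}(k)$, and (3.6) follows. $\square$

## 4. Verification of Optimality

By (3.6), there is a unique $\lambda\in[0,1)$ with $k=(1-\lambda)\kappa(x^*-1)+\lambda\kappa(x^*)$. Set
$$g=(1-\lambda)\gamma_{x^*-1}+\lambda\gamma_{x^*},\qquad f=(1-\lambda)f_{x^*-1}+\lambda f_{x^*}.\tag{4.1}$$
By Lemma 3.1, both $f_{x^*-1}$ and $f_{x^*}$ are nonpositive for $i<x^*$ and nonnegative for $i\ge x^*$. Hence $f$ has the same sign pattern, and
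$$f^+=(1-\lambda)f_{x^*-1}^++\lambda f_{x^*}^+ .$$
All other terms of (2.2) are affine in $(g,f,k)$, so $(g,f)$ solves (2.2) at the given price $k$. Consequently,
$$i+ku+L_uf(i)=g+f(i)^+-uf(i).$$
For any policy, (2.1) now gives
$$V_t=gt+f(X_0)-Ef(X_t)+E\int_0^t\big[f(X_s)^+-U_sf(X_s)\big]\,ds.\tag{4.2}$$
The integrand is nonnegative because $0\le U_s\le1$. Under $P_{x^*}$ it is zero, by the sign pattern of $f$.

Finally, $\phi(i)=i^2$ satisfies $L_u\phi\le2\nu$, so (2.1) yields $EX_t^2\le X_0^2+2\nu t$ under every policy. Since $f(i)=i+O(1)$, it follows that $Ef(X_t)=O(\sqrt t)$. Dividing (4.2) by $t$, we obtain the main result.

**Proposition 4.1.** *Let $\nu>0$ and $k>0$, and let $x^*=\lfloor r\rfloor+1$, where $r$ is the unique positive root of $A$. Let $g$ be given by (4.1). From every initial state, $V_t/t\to g$ under $P_{x^*}$, while $\liminf_{t\to\infty}V_t/t\ge g$ under every policy. In particular, $P_{x^*}$ is average-cost optimal among all stationary policies.*

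*Remark 4.2.* The explicit relative values of [5] are recovered as well. The function $h=f+k$ solves the optimality equation, is increasing with $h(0)=0$, and satisfies $h(x^*-1)\le k\le h(x^*)$. Since $p$ is affine in $\gamma$, (3.4) and (4.1) give
$$h(i)=\frac{i(i+1)(3g+1-i)}{6\nu}\quad(0\le i\le x^*),\qquad h(i)=i+k-g+c\rho^i\quad(i\ge x^*).$$
The constant $c$ is found by equating the two expressions at $x^*$. By (2.2) at $i=x^*$, the second expression also holds at $x^*-1$.

*Remark 4.3.* If $k=\kappa(x)$ for an integer $x\ge1$, then $x^*=x+1$ and $f=f_x$. Since $f_x(x)=0$, the integrand in (4.2) vanishes under $P_x$ too. Thus $P_x$ and $P_{x+1}$ are both optimal, which explains the name of $\kappa(x)$. By (4.1), the minimum average cost, as a function of $k$, is the polygonal line through the points $(\kappa(x),\gamma_x)$, $x=0,1,\dots$.

## 5. Numerical Results

For a given $\nu$, one table of the pairs $(\kappa(x),\gamma_x)$ serves for all the prices in its range.

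**Table 1:** Break-even prices and minimum average costs for $\nu=1$.

| $x$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $\kappa(x)$ | 0 | 1 | 3.34 | 7.50 | 13.98 | 23.27 | 35.87 | 52.28 |
| $\gamma_x$ | 0.618 | 1 | 1.447 | 1.917 | 2.398 | 2.885 | 3.375 | 3.867 |

For $k=5,10,20,50$ we read off $x^*=3,4,5,7$, and interpolation gives $g=1.63,\ 2.10,\ 2.71,\ 3.80$. These values agree with Tables 1 and 2 of [5]. At $k=1$, the policies $P_1$ and $P_2$ tie with average cost $1$.

## 6. Control of the Asymmetric Process

Suppose now that the emigration rate is any $\mu>0$, so that
$$L_0\phi(i)=\nu[\phi(i+1)-\phi(i)]-\mu[\phi(i)-\phi(i-1)]$$
replaces $\nu\Delta^2\phi(i)$ in (2.2). A control-limit policy is known to be optimal [4]. In [5], the optimality equation is solved for $\mu\ne\nu$ only under a condition that makes $P_1$ optimal, the obstacle being the minimization over control limits. Our argument does not involve that minimization.

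Let $\sigma$ be the root in $(0,1)$ of $\nu(\sigma-1)+\mu(\sigma^{-1}-1)=1$. This equation gives
$$\ell:=\nu-\mu+\frac1{1-\sigma}=1+\nu(1-\sigma)>1 .$$
For $i\ge0$, put
$$s_i=\frac1\nu\sum_{j=0}^i\Big(\frac\mu\nu\Big)^{i-j},\qquad m_i=\frac1{\nu s_i}\sum_{j=0}^i j\Big(\frac\mu\nu\Big)^{i-j}.$$
The number $m_i$ is the mean of $0,\dots,i$ with weights proportional to $(\nu/\mu)^j$. It is therefore increasing in $i$ and at most $i$.

Given $x$ and $\gamma$, the numbers $d_i=s_i(\gamma-m_i)$, with $d_{-1}=0$, satisfy
$$\nu d_i-\mu d_{i-1}=\gamma-i,\qquad i\ge0.\tag{6.1}$$
Hence the functions
$$p(i)=\sum_{j=0}^{i-1}d_j,\qquad q(i)=i+\nu-\mu-\gamma+(\gamma-x-\nu+\mu)\sigma^{i-x}$$
satisfy $i+L_0p=\gamma$, $\;i+L_0q-q=\gamma$, and $p(-1)=p(0)=q(x)=0$. Moreover,
$$q(i+1)-q(i)=1-\sigma^{i-x}+(1-\sigma)(x+\ell-\gamma)\sigma^{i-x}.$$
The increments of $p$ and $q$ agree at $x$ when $\gamma$ equals
$$\gamma_x=\frac{s_xm_x+(1-\sigma)(x+\ell)}{s_x+1-\sigma}.\qquad\text{We then put}\qquad\kappa(x)=p(x)=\sum_{j=0}^{x-1}s_j(\gamma_x-m_j).\tag{6.2}$$
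As a weighted mean, $\gamma_x$ lies strictly between $m_x$ and $x+\ell$. So the increments of $p$ are positive for $0\le i\le x$, and those of $q$ are positive for $i\ge x$. With $f_x$ defined by (3.4), the rest of the proof of Lemma 3.1 applies unchanged.

**Proposition 6.1.** *Let $\nu,\mu,k>0$, and define $\gamma_x$ and $\kappa(x)$ by (6.2). There is a least integer $x^*\ge1$ with $\kappa(x^*)>k$. For this $x^*$, the pair $(g,f)$ in (4.1) solves the optimality equation. From every initial state, $V_t/t\to g$ under $P_{x^*}$, and $\liminf_{t\to\infty} V_t/t\ge g$ under every policy.*

*Proof.* For $x\ge1$ and $\gamma=\gamma_x$, the positivity of $d_0,\dots,d_x$ and (6.1) give
$$(\nu+\mu)\kappa(x)\ge\nu d_0+\mu d_{x-1}=x+\nu d_x>x .$$
So $x^*$ exists. Since $\kappa(0)=0$, it satisfies (3.6), and the argument of Section 4 applies up to and including (4.2).

For $\phi(i)=i^2$ we now have $L_u\phi(i)\le\nu(2i+1)$, whence $EX_t^2\le X_0^2+\nu t+2\nu V_t$. Thus $Ef(X_t)=O(\sqrt t)$ along any sequence of times $t\to\infty$ on which $V_t/t$ is bounded. By (4.2), $\liminf V_t/t\ge g$ under every policy. Under $P_{x^*}$, (4.2) and $f\ge-k$ give $V_t\le gt+f(X_0)+k$, so $V_t/t\to g$. $\square$

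## 7. Discussion

The only nonlinear term in the optimality equation (2.2) is a positive part. Solutions with the same sign pattern can therefore be averaged, and it suffices to solve the equation at the prices where the pattern changes. At such a price the solution vanishes at a known state, which leaves a single constant to determine. The quartic of [5] then has a simple meaning: up to a positive factor, $A(x)$ is the break-even price of state $x$ minus the actual price of control.

## References

[1] M. L. Puterman, *Markov Decision Processes*, Wiley, New York, NY, USA, 1994.

[2] J. Bather, "Optimal stationary policies for denumerable Markov chains in continuous time," *Advances in Applied Probability*, vol. 8, no. 1, pp. 144–158, 1976.

[3] E. G. Kyriakidis and A. Abakuks, "Optimal pest control through catastrophes," *Journal of Applied Probability*, vol. 26, no. 4, pp. 873–879, 1989.

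[4] E. G. Kyriakidis, "Optimal control of a simple immigration-emigration process through total catastrophes," *European Journal of Operational Research*, vol. 155, no. 1, pp. 198–208, 2004.

[5] E. G. Kyriakidis, "Explicit solution of the average-cost optimality equation for a pest-control problem," *Advances in Decision Sciences*, vol. 2011, Article ID 617812, 2011.

[6] A. Federgruen and K. C. So, "Optimal maintenance policies for single-server queueing systems subject to breakdowns," *Operations Research*, vol. 38, no. 2, pp. 330–343, 1990.

[7] E. G. Kyriakidis, "Optimal control of a simple immigration process through the introduction of a predator," *Probability in the Engineering and Informational Sciences*, vol. 17, 2003.

[8] E. G. Kyriakidis, "On the control of a truncated general immigration process through the introduction of a predator," *Journal of Applied Mathematics and Decision Sciences*, vol. 2006, Article ID 76398, 2006.

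[9] P. Whittle, "Restless bandits: activity allocation in a changing world," *Journal of Applied Probability*, vol. 25A, pp. 287–298, 1988.

[10] J. Niño-Mora, "Restless bandit marginal productivity indices, diminishing returns, and optimal control of make-to-order/make-to-stock M/G/1 queues," *Mathematics of Operations Research*, vol. 31, no. 1, pp. 50–84, 2006.

[11] U. Ayesta, M. K. Gupta, and I. M. Verloop, "A unifying computations of Whittle's index for Markovian bandits," arXiv:1906.10946, 2019.
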